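# Stochastic Label Aggregation Can Miss the NDCG Pareto Frontier by a Factor of *k*

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic label aggregation trains a ranker on $k$ objectives by drawing one objective at random for each training instance. It is known to reach the Pareto frontier of the training costs. We ask how close it comes to the Pareto frontier of ranking quality when the training cost is pairwise cross-entropy, the weights are tuned freely, and the resulting models may be mixed. For binary labels that are independent across products, every objective alone is learned perfectly, yet the worst-case loss is exactly a factor of $k$. We construct a sample on which linear aggregation attains NDCG at least $1-\varepsilon$ on every objective, while the $k$ NDCG scores of any stochastic model sum to at most $1+\varepsilon$. The loss remains $\Theta(k)$ for noiseless labels, where linear aggregation is always optimal. Both bounds extend to every model that is Pareto optimal for the cross-entropy costs. For given weights and lists of $n$ products, the worst-case loss in precision at rank one is exactly $\sqrt{n/2}$. Finally, breaking label ties at random removes the loss altogether.

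**KEYWORDS:** multi-objective ranking, label aggregation, Pareto frontier, pairwise loss

## 1 INTRODUCTION

A product search engine is judged by several signals at once, such as relevance, purchases and delivery speed. Label aggregation merges these signals into one label, so that a standard learning-to-rank system can be used without change. Varying the aggregation weights produces a family of models, from which a decision maker picks a tradeoff.

Carmel, Haramaty, Lazerson and Lewin-Eytan [5] proposed to aggregate stochastically, by labeling each training instance with one randomly chosen objective. They proved that this reaches every model whose costs are not dominated by a mixture of models. They also gave a noisy sample on which every deterministic aggregation misses such a model.

That theory uses one cost for both training and evaluation. In practice, and in the experiments of [5], training uses pairwise cross-entropy and evaluation uses NDCG. One might expect the difference to be harmless when cross-entropy ranks each objective correctly. The loss might distort the weights, but the weights are swept anyway.

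In this work we show that no sweep can undo the distortion. At the top of a list, cross-entropy gives an objective extra weight when many products of that list are positive for it. The extra weight changes from query to query, so no global choice of weights cancels it.

We determine the resulting loss. Mixing the $k$ single-objective models secures a $1/k$ fraction of the best score on each objective. Theorem 1 shows that the entire stochastic family may do no better, even when a single model is nearly perfect on all objectives and linear aggregation finds it. Theorem 2 gives a loss of the same order without any noise. Hence the comparison in [5] can be reversed, by the largest possible factor. Theorem 3 gives the exact loss for given weights as a function of the list length. Theorem 4 shows that a small change to the stochastic label makes it optimal for ranking quality on every sample.

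These are worst-case results for models with unrestricted scores. They do not contradict the theorems or the measurements of [5].

## 2 RELATED WORK

The expected cost of the stochastic label is a weighted sum of the individual costs [5]. Mahapatra et al. [12] therefore treat it as a form of linear scalarization, and compare it with Chebyshev and constraint-based methods. These methods, like those of Lin et al. [10] and Momma et al. [13], aim at the Pareto frontier of the training costs. Our negative results apply to that whole frontier when the costs are unweighted pairwise cross-entropies.

The closest theoretical work is by Lukasik et al. [11], who study Bayes-optimal scorers for AUC with several binary labels. They show that aggregating losses is Pareto optimal, whereas summing labels need not be. They also show that loss aggregation reweights the objectives by their class priors. That reweighting is global and moves the solution along the frontier. The one studied here is caused by the training loss and moves the solution off the frontier.

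Pairwise convex losses are known to be inconsistent for ranking in general [4, 6, 8]. The Bradley–Terry loss is consistent under a conditional independence assumption, as in the recent analysis of Pukdee et al. [14]. Since the stochastic label creates dependence between products, an error at some given weights is to be expected. We need much more: a single sample that defeats all weights and all mixtures, by a tight factor. Gölz et al. [9] bound the utility lost by fitting one Bradley–Terry model to a fixed heterogeneous population. They show that it is unbounded when the distribution of compared pairs is adversarial. In our setting the labels determine which pairs are compared, and Theorem 3 gives the exact ratio.

Our noiseless construction builds on an idea of Aziz et al. [1], who show that the random priority rule is inefficient by placing a few large sets beside all sets of one small size. That size has to grow with $k$. Lemma 4 uses nested sets to obtain a constant.

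The repair in Theorem 4 combines known ingredients. RankNet originally allowed a target probability of $1/2$ for ties [3]. Bradley–Terry fitting orders items by their total wins when all pairs are compared equally often [7, 16, 17]. Consistency for NDCG is obtained by normalizing the gains [2, 15].

## 3 MULTI-OBJECTIVE RANKING WITH A PAIRWISE LOSS

### 3.1 Background

*3.1.1 Samples and quality.* There are $k\ge2$ objectives. A *sample* is a finite set of queries with positive frequencies. Each query has products $1,\dots,n$ and a distribution of labels $\ell_t(i)\in\{0,1\}$, one for each objective $t$ and product $i$. Thus, as in [5], different instances of a query may disagree. We write $p_t(i)=\Pr[\ell_t(i)=1]$ and omit the query from the notation.

A sample is *independent* if $\ell_t(1),\dots,\ell_t(n)$ are independent for every query and every $t$. It is *clean* if all labels are deterministic. We identify a product that has deterministic labels with the set of objectives on which it is positive.

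Fix a cutoff $K$ and discounts $D_1\ge\dots\ge D_K>0$ that sum to one, and let $D_r=0$ for $r>K$. A model that places product $\pi_r$ at rank $r$ has *quality*

$$U_t=\mathbb E\sum_r D_r\,\ell_t(\pi_r)$$

on objective $t$. Equal discounts give P@$K$. Logarithmic discounts give NDCG@$K$ whenever every objective has at least $K$ positive products in every instance. This holds in the samples of Theorems 1 and 2. A *mixture* draws a model at random for each query, so its quality is the corresponding average.

*3.1.2 Training.* A model assigns an arbitrary score $s_i$ to each product of each query, so the queries are trained separately. Given a real-valued label $\ell$, the cost on a query is

$$\mathrm{Cost}_\ell(s)=\sum_{i\ne j}w_{ij}\ln\left(1+e^{s_j-s_i}\right),\qquad w_{ij}=\Pr[\ell(i)>\ell(j)].$$

As in [5], the probability includes any randomness of the aggregation. This is the RankNet loss [3] on pairs with different labels, which underlies the pairwise mode of XGBoost used in [5]. We do not model pair subsampling, per-query normalization or rank-dependent pair weights.

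The infimum of the cost need not be attained. We call a ranking *returned* if there are score vectors, nonincreasing along that ranking, whose costs tend to the infimum. All our results hold for every returned ranking.

Let $\sigma(x)=1/(1+e^{-x})$, and define

$$f_{ij}=w_{ij}\,\sigma(s_j-s_i)-w_{ji}\,\sigma(s_i-s_j),\qquad F_i=\sum_{j\ne i}f_{ij}=-\frac{\partial\,\mathrm{Cost}_\ell}{\partial s_i}.$$

Note that $f_{ij}=-f_{ji}$. We use two standard facts.

- **(F1)** Every $F_i$ tends to zero along a minimizing sequence, because the cost is bounded below and has a Lipschitz gradient.
- **(F2)** If the directed graph $\{(i,j):w_{ij}>0\}$ is strongly connected, the cost is coercive and strictly convex up to a common shift of the scores [7, 17]. The minimizer then exists and is unique up to a shift. Every returned ranking sorts it, and interchangeable products have equal scores.

*3.1.3 Label aggregation.* A weight vector $\alpha$ has positive entries that sum to one. The *linear* label is $\sum_t\alpha_t\ell_t(i)$. The *stochastic* label is $\ell_T(i)$, where $T\sim\alpha$ is drawn once for the whole instance. A *stochastic model* is a model returned for the stochastic label with some $\alpha$, and a *linear model* is defined likewise.

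### 3.2 Jittered Stochastic Aggregation

The *jittered* label is $\ell_T(i)+\xi_i$. Here $T\sim\alpha$ is drawn as before, and the $\xi_i$ are independent and uniform on $(0,1)$. This label keeps every strict preference of the chosen objective and orders its ties at random. Like the stochastic label, it needs only one objective to be annotated per instance.

## 4 THEORETICAL ANALYSIS

### 4.1 Solution Concept

An aggregation method is *exact* on a sample if, for every $\alpha$, every model it returns maximizes $\alpha\cdot U$. For this it suffices that products are sorted by

$$g_i=\sum_t\alpha_t\,p_t(i).$$

The quality vectors of mixtures form a polytope, and each of its Pareto-optimal vertices uniquely maximizes some positive weighting. Hence mixtures of the models of an exact method cover the whole Pareto frontier of $U$.

**Lemma 1.** *Suppose that $w_{ij}>w_{ji}$, and that $w_{ih}\ge w_{jh}$ and $w_{hi}\le w_{hj}$ for all $h\notin\{i,j\}$. Then $F_i-F_j\ge w_{ij}-w_{ji}$ whenever $s_i\le s_j$. Consequently, every returned ranking places $i$ above $j$.*

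*Proof.* If $s_i\le s_j$, then $f_{ih}\ge f_{jh}$ for every other $h$, and $f_{ij}-f_{ji}=2f_{ij}\ge w_{ij}-w_{ji}$. Sum these inequalities and apply (F1). □

**Proposition 1.** *(a) Linear aggregation is exact on every clean sample.*

*(b) On an independent sample, for each $t$ there is a stochastic model that maximizes $U_t$. The uniform mixture of these $k$ models attains at least $1/k$ of the maximum of every $U_t$.*

*Proof.* (a) The linear label of $i$ is $g_i$, so Lemma 1 applies whenever $g_i>g_j$.

(b) For the label $\ell_t$ alone, $w_{ij}=p_t(i)(1-p_t(j))$, so Lemma 1 applies whenever $p_t(i)>p_t(j)$. For the stochastic label, $F_i$ is the $\alpha$-average of its single-objective values, each of which has absolute value at most $n$. Thus $p_t(i)>p_t(j)$ and $s_i\le s_j$ imply

$$F_i-F_j\ge\alpha_t\,(p_t(i)-p_t(j))-2n(1-\alpha_t).$$

For $\alpha_t$ close to one, the right side is positive for all of the finitely many such pairs. By (F1), every returned ranking is then sorted by $p_t$. □

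### 4.2 The Top of the List

The next lemma describes which product the stochastic label puts first. Let $n_t=\sum_jp_t(j)$ be the expected number of positive products for objective $t$ in the query.

**Lemma 2.** *On an independent sample, let $s$ minimize the cost of the stochastic label, and let $s^*=\max_js_j$. Put $u_j=\sigma(s_j-s^*)$ and*

$$a=\sum_ju_j,\qquad a_t=\sum_j(1-p_t(j))\,u_j,\qquad b_t=\sum_jp_t(j)(1-u_j).$$

*Then $\max\{0,\,a-n_t/2\}\le a_t\le a$ and $n_t/2\le b_t\le n_t$. Every product $i$ satisfies*

$$\sum_t\alpha_t\,p_t(i)\,a_t\ \le\ \sum_t\alpha_t\,(1-p_t(i))\,b_t, \tag{1}$$

*with equality if $s_i=s^*$.*

*Proof.* The bounds follow from $0<u_j\le1/2$. The function

$$H_i(x)=\sum_t\alpha_t\sum_{j=1}^n\Big[p_t(i)(1-p_t(j))\,\sigma(s_j-x)-(1-p_t(i))\,p_t(j)\,\sigma(x-s_j)\Big]$$

is nonincreasing in $x$. At $x=s_i$ the term $j=i$ vanishes, so $H_i(s_i)=F_i=0$. Hence $H_i(s^*)\le0$, with equality if $s_i=s^*$. This is (1). □

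Rearranging (1) shows that a top-scored product maximizes $\sum_t\theta_t\,p_t(i)$, where $\theta_t=\alpha_t(a_t+b_t)$. These effective weights satisfy

$$\alpha_t\max\{a,\ n_t/2\}\ \le\ \theta_t\ \le\ \alpha_t\,(a+n_t). \tag{2}$$

So, up to a factor of three, objective $t$ is weighted by $\alpha_t(a+n_t)$. Products that never reach the top can therefore decide which product does. Nine products suffice for a separation opposite to that of [5, Proposition 4].

**Proposition 2.** *Suppose that $D_1>D_2$. On the clean sample of Table 1, some linear model is Pareto optimal for $U$, and no mixture of stochastic models is at least as good on all three objectives.*

**Table 1: The sample of Proposition 2**

| Query | Products |
|---|---|
| $q_1$ | $\{2,3\},\ \{1\}$ |
| $q_2$ | $\{2\},\ \{3\}$ |
| $q_3$ | $\{1,3\},\ \{2,3\},\ \{2\},\ \{2\},\ \{2\}$ |

*Proof.* Let $\lambda=(4,3,2)/9$. A linear model with weights $\lambda$ maximizes $\lambda\cdot U$, so it is Pareto optimal. A mixture that is at least as good can use only maximizers of $\lambda\cdot U$. Every such maximizer puts the first listed product of each query on top.

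Suppose a stochastic model with weights $\alpha$ does so. Fact (F2) applies to all three queries. Queries $q_1$ and $q_2$ give $\alpha_1\le\alpha_2+\alpha_3$ and $\alpha_3\le\alpha_2$.

In $q_3$, let $y\le1/2$ be the $u$-value of $\{2,3\}$, and let $x$ be the total $u$-value of the three copies of $\{2\}$. Inequality (1) for $\{2,3\}$ reads $\alpha_2/2+\alpha_3x\le\alpha_1/2$, so $x\le1/2$. Equality in (1) for $\{1,3\}$ reads

$$\alpha_1(x+y)+\alpha_3x=\alpha_2(4-x-y).$$

The left side is at most $\alpha_1+\alpha_3/2\le2.5\,\alpha_2$, and the right side is at least $3\alpha_2$. This is a contradiction. □

### 4.3 Sub-Optimality of Stochastic Label Aggregation

To defeat all weights at once, we make the counts $n_t$ vary over many scales.

Start with a *base list* of $n_0$ mutually independent products, none of which is surely positive on all objectives or surely negative on all. Fix an ordering of the objectives and positive integers $\Lambda$ and $L$. For the objective $t$ in position $r$, draw $e_t$ uniformly from $\{(r-1)L+1,\dots,rL\}$, independently for each $t$. Then add $N_t=n_0(2\Lambda)^{e_t}$ copies of the clean product $\{t\}$. We call these copies *fillers*, and the result a *padded query*.

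**Lemma 3.** *For every weight vector $\alpha$, a padded query has the following properties.*

*(a) $n_{t'}\ge\Lambda n_t$ whenever $t'$ comes after $t$.*

*(b) With probability at least $1-k^2/L$ it is* separated, *meaning that any two of the numbers $\alpha_tn_t$ differ by a factor of at least $\Lambda$.*

*(c) Fact (F2) applies to the stochastic label. If every base product occurs in $K$ copies, the first $K$ ranks hold only top-scored products.*

*Proof.* We have $N_t\le n_t\le2N_t$, which gives (a).

For (b), fix two objectives $t,t'$ and the value of $e_{t'}$. The ratio $\alpha_tN_t/(\alpha_{t'}N_{t'})$ lies strictly between $1/(2\Lambda)$ and $2\Lambda$ for at most two values of $e_t$. For all other values, $\alpha_tn_t$ and $\alpha_{t'}n_{t'}$ differ by a factor of at least $\Lambda$. Take a union bound over the $\binom k2$ pairs.

For (c), fillers of different kinds are joined by arcs in both directions. Every base product has an arc to some filler and an arc from some filler. So the graph is strongly connected. A top-scored product shares its score with all its copies, of which there are at least $K$. □

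*4.3.1 Independent labels.* The factor $k$ in Proposition 1(b) cannot be improved.

**Theorem 1.** *For all $k\ge2$, $K\ge1$ and $0<\varepsilon\le1/2$, there is an independent sample on which*

*(i) linear aggregation with equal weights attains $U_t\ge1-\varepsilon$ for every $t$, and*

*(ii) every stochastic model, and hence every mixture of them, has $\sum_tU_t\le1+\varepsilon$.*

*Proof.* Let $\delta=\varepsilon/(2k)$. The base list contains $K$ *generalists*, and $K$ *specialists* for each objective. All these products are mutually independent.

- A generalist is positive on all objectives with probability $1-k\delta$. Otherwise it is positive on all but one, chosen uniformly. Thus $p_t=1-\delta$ for every $t$.
- A specialist for $t$ is positive on all objectives with probability $\delta$. Otherwise it is positive on $t$ alone.

Pad this list using any ordering, with $\Lambda>2k/\delta^2$ and $L\ge2k^3/\varepsilon$. The sample has one query for each choice of the exponents, with equal frequencies.

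(i) The label sum of a generalist is $k$ with probability at least $3/4$, and is $k-1\ge1$ otherwise. For any other product it is $k$ with probability at most $1/8$, and is $1$ otherwise. Hence the linear label of a generalist $i$ stochastically dominates that of any non-generalist $j$, and $w_{ij}\ge21/32>w_{ji}$. By independence, Lemma 1 applies. The generalists fill the first $K$ ranks, so $U_t=1-\delta$.

(ii) Fix $\alpha$ and a separated query, and let $c$ be the objective that maximizes $\alpha_cn_c$. Suppose a generalist is top-scored. Equality in (1) gives

$$\sum_t\alpha_ta_t=\frac{\delta}{1-\delta}\sum_t\alpha_tb_t\ \ge\ \frac\delta2\,\alpha_cn_c .$$

Inequality (1) for a specialist for $c$ gives

$$\delta\sum_t\alpha_ta_t\ \le\ \sum_{t\ne c}\alpha_tn_t\ \le\ \frac k\Lambda\,\alpha_cn_c .$$

Together these imply $\delta^2/2\le k/\Lambda$, contrary to the choice of $\Lambda$.

By Lemma 3(c), the first $K$ ranks therefore hold only specialists and fillers. Each of them has $\sum_tp_t\le1+\varepsilon/2$. The queries that are not separated add at most $k\cdot k^2/L\le\varepsilon/2$ to $\sum_tU_t$. □

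With two objectives, as in [5], the stochastic family thus stays essentially below the segment from $(1,0)$ to $(0,1)$, while linear aggregation essentially reaches $(1,1)$.

*4.3.2 Clean labels.* The example in [5] against deterministic aggregation relies on conflicting labels. A separation of order $k$ in the opposite direction needs none.

**Theorem 2.** *For all $K\ge1$, $0<\varepsilon\le1/2$ and $k>10/\varepsilon^2$, there is a clean sample on which*

*(i) linear aggregation with equal weights attains $U_t\ge1-\varepsilon$ for every $t$, and*

*(ii) every stochastic model, and hence every mixture of them, has $\sum_tU_t\le10/\varepsilon^2$.*

*Proof.* See Appendix A.1. □

With $\varepsilon=1/2$, every mixture of stochastic models loses a factor of at least $k/80$ on some objective. By Proposition 1, the worst-case factor on clean samples is therefore $\Theta(k)$ for stochastic aggregation and $1$ for linear aggregation.

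*4.3.3 Other optimizers.* The failure does not come from the random choice of an objective.

**Corollary 1.** *In Theorems 1 and 2, bound (ii) holds for every assignment of scores that is weakly Pareto optimal for $(\mathrm{Cost}_{\ell_1},\dots,\mathrm{Cost}_{\ell_k})$, with costs averaged over queries.*

*Proof.* The costs are convex. By the separating hyperplane theorem, such an assignment minimizes $\sum_t\alpha_t\mathrm{Cost}_{\ell_t}$ for some nonnegative $\alpha$ that sums to one. If $\alpha_t=0$, a filler $\{t\}$ loses some pairs of positive weight and wins none, so lowering its score would reduce this sum. Hence $\alpha$ is positive, and the assignment is a stochastic model. □

Exact solutions of Chebyshev and $\epsilon$-constraint formulations are weakly Pareto optimal. So are points at which some convex combination of the $k$ gradients vanishes. When applied to these costs, all such methods inherit the loss.

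## 5 EFFECTS OF LIST LENGTH AND OF TIES

### 5.1 Effect of List Length

The lists of Section 4.3 are very long, with length exponential in a polynomial of $k$ and $1/\varepsilon$. For given weights and P@1, we can determine the loss exactly at every length.

**Theorem 3.** *(a) Consider any query with $n\ge2$ products and binary labels, possibly dependent. For every $\alpha$, the product $A$ that stochastic aggregation ranks first satisfies*

$$\max_ig_i\ \le\ \sqrt{n/2}\;g_A .$$

*(b) For every $n$, the factor $\sqrt{n/2}$ is best possible, already for independent samples with two objectives.*

*Proof.* Part (a) is proved in Appendix A.2.

For (b), take the clean products $G=\{1\}$ and $A=\{2\}$. Add $n-2$ independent products with $p_1=0$ and $p_2=1/2$. Let $\rho=\alpha_1/\alpha_2=g_G/g_A$. Fact (F2) applies, and Lemma 1 places $A$ above all the added products.

Suppose $G$ is top-scored, and let $x$ be the total $u$-value of the added products. Inequality (1) for $A$ gives $1+x\le\rho$. Equality in (1) for $G$ gives

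$$\rho\,(u_A+x)=1-u_A+\frac{n-2-x}{2}.$$

Since $u_A\le1/2$ and $x\le\rho-1$, we obtain $\rho(2\rho-1)\ge n-\rho$, that is, $2\rho^2\ge n$. Hence $A$ is ranked first for every $\rho<\sqrt{n/2}$. □

*Discussion:* With two products per query, as in the aggregated voice dataset of [5], binary labels cause no loss. With fifty products, a requested weight ratio of almost five to one can be overturned by products that are never ranked first.

### 5.2 Effect of Ties

The distortion arises because tied pairs are left out of the cost. Jittering puts them back.

**Theorem 4.** *Jittered stochastic aggregation is exact on every sample.*

*Proof.* Given the instance and $T$, product $i$ gets a higher label than $j$ with probability $\frac12+\frac12(\ell_T(i)-\ell_T(j))$. Taking expectations gives

$$w_{ij}=\tfrac12+\tfrac12(g_i-g_j),$$

whatever the dependence between the labels. Lemma 1 now applies whenever $g_i>g_j$. □

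The same proof covers graded labels and NDCG in general. Replace each label by $D_1$ times its gain, divided by the ideal DCG of the instance, with $0/0=0$. This value lies in $[0,1]$, and it makes $U_t$ equal to $D_1$ times NDCG@$K$. Draw independent Bernoulli labels with these means, and then jitter them.

## 6 SUMMARY

Under pairwise cross-entropy, the Pareto frontier of the training costs can lie far from the Pareto frontier of ranking quality. The worst-case factor is exactly $k$ for independent labels and $\Theta(k)$ for clean labels, even after tuning and mixing. For given weights and $n$ products, it is exactly $\sqrt{n/2}$ at rank one. Breaking ties at random closes the gap and keeps the practical advantages of the stochastic label.

We leave open the shortest lists on which all weights fail by a given factor, and the behavior under rank-dependent pair weights. We have not run experiments. Jittering adds label noise, so its benefit with limited data and model capacity remains to be measured.

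## A APPENDIX

### A.1 Proof of Theorem 2

**The sample.** Let $J=\lceil(1-\varepsilon)k\rceil$, so that $2<J<k$. Put $y_1=1$ and $y_j=1/\sqrt{j-1}$ for $j\ge2$. Define

$$x_j=k\,e^{-\varepsilon(1-y_j)},\qquad v_j=\lceil x_j\rceil\ \ (j<J),\qquad v_J=J.$$

Since $x_j\ge(1-\varepsilon)k$, we have $k=v_1=v_2\ge v_3\ge\dots\ge v_J=J$.

Given an ordering of the objectives, let $V_j$ be the set of the first $v_j$ of them, and let

$$\mathcal F=\{S:\ 1\le|S|\le J,\ S\subseteq V_{|S|}\}.$$

This family contains all singletons and all pairs. Its unique largest member is $V_J$.

The base list has $K$ copies of every member of $\mathcal F$. Pad it using the same ordering, with $\Lambda=16k^2$ and $L=k^3$. The sample has one query for each ordering and each choice of the exponents, with equal frequencies.

Linear aggregation with equal weights sorts products by size, by Lemma 1. It therefore fills the first $K$ ranks with copies of $V_J$. Each objective belongs to $V_J$ in a $J/k\ge1-\varepsilon$ fraction of the queries. This proves (i).

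For (ii), fix $\alpha$. Scan the objectives in nonincreasing order of $\alpha_t$, breaking ties by index. *Accept* an objective if adding it to those already accepted gives a member of $\mathcal F$. Let $W$ be the final accepted set. The proof has two stages: $W$ is small on average, and on a separated query no top-scored product is larger than $W$.

**Lemma 4.** *Over a random query, $\mathbb E|W|\le1+9/\varepsilon^2$.*

*Proof.* The ordering that defines the query is uniform. So we may treat the sets $V_j$ as fixed and the scan order as uniform.

Let $2\le j\le J$. If $|W|\ge j$, the first $j$ accepted objectives form a member of $\mathcal F$, so they all lie in $V_j$.

Let $i\le j$, and condition on the scan up to the $(i-1)$-th acceptance, with all accepted objectives lying in $V_j$. Every objective rejected so far lies outside $V_i$. The next one accepted is the first remaining element of $V_i$. It lies in $V_j$ with probability $(v_j-i+1)/(v_i-i+1)\le v_j/v_i$.

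We have $j\le v_j\le x_j+1$, and $v_i\ge x_i$ for $i<j$. Therefore

$$\Pr[|W|\ge j]\le\prod_{i<j}\frac{v_j}{v_i}\le\Big(1+\frac1{x_j}\Big)^{j-1}\prod_{i<j}\frac{x_j}{x_i}\le e\cdot\exp\Big(-\varepsilon\sum_{i<j}(y_i-y_j)\Big).$$

Comparison with an integral gives $\sum_{i<j}y_i\ge2\sqrt{j-1}-1$, while $(j-1)y_j=\sqrt{j-1}$. So the probability is at most $e^{3/2}e^{-\varepsilon\sqrt{j-1}}$. Summing over $j$,

$$\mathbb E|W|\le1+e^{3/2}\int_0^\infty e^{-\varepsilon\sqrt x}\,dx=1+\frac{2e^{3/2}}{\varepsilon^2}\le1+\frac9{\varepsilon^2}.\qquad\square$$

**Lemma 5.** *On a separated query, every top-scored product $A$ has $|A|\le|W|$.*

*Proof.* Suppose that $j=|A|>|W|$, and recall that $A\subseteq V_j$.

*Step 1: $a_t\ge4k\,n_t$ for all $t\in A$.* The accepted set always has fewer than $j$ elements. So, as long as it lies inside $V_j$, every scanned element of $V_j$ is accepted. Since $|V_j|\ge j>|W|$, some objective outside $V_j$ must be accepted. Let $z$ be the first such objective, and let $P\in\mathcal F$ be the accepted set just after $z$ is added.

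Every element of $V_j$ scanned before $z$ belongs to $P$. Hence $\alpha_t\le\alpha_z$ for all $t\in A\setminus P$.

Let $n^*=\max_{t\in A}n_t$. In the ordering of the query, $z$ comes after all of $A$, so $n_z\ge\Lambda n^*$ by Lemma 3(a). The set $P$ is a product, and $A$ has the largest total $\theta$-weight among products. As $z\in P\setminus A$, inequality (2) gives

$$\tfrac12\,\alpha_z\Lambda n^*\ \le\ \theta_z\ \le\sum_{t\in A\setminus P}\theta_t\ \le\ k\,\alpha_z(a+n^*).$$

Thus $a\ge(8k-1)n^*$. For $t\in A$ it follows that $a_t\ge a-n_t/2\ge4k\,n_t$.

*Step 2: some pair violates (1).* By equality in (1) for $A$, we may put

$$Z=\sum_{t\in A}\alpha_ta_t=\sum_{t\notin A}\alpha_tb_t .$$

Choose $h\in A$ to maximize $\alpha_ha_h$, and $c\notin A$ to maximize $\alpha_cn_c$. Then $\alpha_ha_h\ge Z/k$ and $Z\ge\alpha_cn_c/2>0$. By separation, $\alpha_tn_t\le2Z/\Lambda$ for all $t\notin A\cup\{c\}$.

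The pair $\{h,c\}$ is a product. Applying (1) to it, and then Step 1, gives

$$\frac Zk\le\alpha_ha_h\le\sum_{t\notin\{h,c\}}\alpha_tb_t\le\sum_{t\in A}\alpha_tn_t+\sum_{t\notin A\cup\{c\}}\alpha_tn_t\le\frac Z{4k}+\frac Z{8k}.$$

This is a contradiction. □

By Lemmas 3(c) and 5, the value of $\sum_tU_t$ on a separated query is at most $|W|$. On any query it is at most $k$. Lemmas 3(b) and 4 now give

$$\sum_tU_t\le\mathbb E|W|+k\cdot\frac{k^2}L\le2+\frac9{\varepsilon^2}\le\frac{10}{\varepsilon^2}.$$

This proves (ii). □

### A.2 Proof of Theorem 3(a)

The stochastic label of product $i$ is binary with mean $g_i$. Hence $w_{ij}=g_i-\beta_{ij}$, where $\beta_{ij}=\beta_{ji}\ge0$ is the probability that both labels equal one. In particular, $w_{ij}-w_{ji}=g_i-g_j$, and the case $n=2$ follows from Lemma 1.

Let $n\ge3$, and put $R=\sqrt{n/2}$ and $m=n-2$. Fix a product $G\ne A$, and let $O$ be the set of the other $m$ products. Take any score vector in which $A$ is top-scored, and put $u_j=\sigma(s_j-s_A)\le1/2$. We bound $g_G-Rg_A$ by a combination of the $F_i$.

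**Bounds for single pairs.** If $s_i\ge s_j$ and $u=\sigma(s_j-s_i)$, then $f_{ij}=w_{ij}u-w_{ji}(1-u)$ with $u\le1/2$. Therefore

$$f_{ij}\le(g_i-g_j)\,u\qquad\text{and}\qquad f_{ij}\le\tfrac12(g_i-g_j). \tag{3}$$

Since $s_G\le s_A$ and $\beta_{Gj}(1-2u_j)\ge0$, every $j\in O$ also satisfies

$$f_{Gj}\ \ge\ w_{Gj}u_j-w_{jG}(1-u_j)\ \ge\ g_Gu_j-g_j(1-u_j). \tag{4}$$

**Multipliers.** Let $\bar u$ be the mean of $u_j$ over $O$, and let $d_j=u_j-\bar u$. Define

$$\mu_G=\bar u,\qquad\mu_A=\bar u-1,\qquad\mu_j=-\frac2n\,d_j\quad(j\in O).$$

Put $c_j=\mu_G-\mu_j=(1-\frac2n)\bar u+\frac2nu_j$. Then $c_j\in[0,1/2]$ and $\mu_j-\mu_A=1-c_j$. By antisymmetry,

$$\Phi:=\sum_i\mu_iF_i=\sum_{\{i,j\}}(\mu_i-\mu_j)f_{ij}.$$

For $i,j\in O$ with $s_i\ge s_j$ we have $d_i\ge d_j$. By (3) and $\sum_{j\in O}d_j=0$, the pairs inside $O$ contribute at least

$$-\frac1n\sum_{\{i,j\}\subseteq O}(d_i-d_j)(g_i-g_j)=-\frac mn\sum_{j\in O}d_jg_j .$$

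Apply (3) to the pairs $\{A,G\}$ and $\{A,j\}$, and (4) to the pairs $\{G,j\}$. This gives

$$\Phi\ge\frac{g_G-g_A}2+\sum_{j\in O}\Big[c_j\big(g_Gu_j-g_j(1-u_j)\big)+(1-c_j)(g_j-g_A)u_j-\frac mn\,d_jg_j\Big].$$

The coefficient of $g_j$ is $u_j-c_j-\frac mnd_j=d_j\left(1-\frac2n-\frac mn\right)=0$. Moreover, $\sum_jc_ju_j=m\bar u^2+\frac2n\sum_jd_j^2\ge m\bar u^2$. Hence

$$2\Phi\ \ge\ (1+2m\bar u^2)\,g_G-\big(1+2m\bar u(1-\bar u)\big)\,g_A .$$

Since $m=2(R^2-1)$,

$$R(1+2m\bar u^2)-\big(1+2m\bar u(1-\bar u)\big)=(R-1)\big(1-2(R+1)\bar u\big)^2\ge0 .$$

It follows that $2\Phi\ge(1+2m\bar u^2)(g_G-Rg_A)$.

Finally, take a minimizing sequence in which $A$ is top-scored. All multipliers satisfy $|\mu_i|\le1$, so $\Phi\to0$ by (F1). Therefore $g_G\le Rg_A$. □
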